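\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\gn}{\,|\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Iso}{\operatorname{Iso}}

\title{Isoperimetry of Hidden Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to first order, how fast a set must grow under Hamming
enlargement when the measure is the law of a hidden Markov process.
Suppose that the underlying chain has bounded mixing time and that
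$\sigma^2$, the largest variance of a 1-Lipschitz function of the $n$
observations, is of order $n$. For fixed $a\in(0,1)$, the least
measure of the $r$-neighborhood of a set of measure at least $a$ is
then $\Phi(\Phi^{-1}(a)+(1+o(1))r/\sigma)$, whenever $r\to\infty$ and
$r=o(n)$. The kernels may depend on time, have zeros, and act on
countably infinite spaces. Under a positivity assumption we also find
the sharp constant for $r=1$. With two hidden and two observed states,
Hamming balls are asymptotically optimal, as in Harper's theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Concentration inequalities for Markov and other weakly dependent
measures can by now be obtained in several
ways~\cite{kontram,marton,paulin,samson}. Each of them is a partial
answer to an isoperimetric question. Let $\X$ be countable, let $\rho$
be the law of a process $X=(X_i)_{1\le i\le n}$ with values in $\X$,
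and give $\X^n$ the unnormalized Hamming metric
$d(x,y)=\sum_i\ind_{\{x_i\ne y_i\}}$. For $A\subset\X^n$ put
$A_r=\{x:d(x,A)\le r\}$. The question is to find
\[
\Iso(a,r)=\inf\{\rho(A_r):\rho(A)\ge a\}.
\]

Kontorovich~\cite{kont} bounded the mixing coefficients of a hidden
Markov process by products of the contraction coefficients $\theta_i$
of its underlying chain. If $\theta_i\le\theta<1$, his theorem and the
inequality of~\cite{kontram} give
\begin{equation}
\label{eq:kont}
\pr{|f(X)-\E f(X)|>t}\le
2\exp\left(-\frac{(1-\theta)^2t^2}{2n}\right)
\end{equation}
for every 1-Lipschitz $f$. Paulin~\cite{paulin} replaced
$(1-\theta)^{-2}$ by a multiple of the mixing time, and Dedecker and
Gou\"ezel~\cite{dg} proved a bound of this form for stationary
geometrically ergodic chains. These results show that $\Iso(a,r)$ is
close to 1 once $r$ is a large multiple of $\sqrt n$, but they do not
identify the correct exponent for a given process. For $r=o(\sqrt n)$
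they do not show that $A_r$ is any heavier than $A$.

Sharp answers are available for product measures. Let $\Phi$ be the
standard normal distribution function. For independent Gaussians of
variance $\sigma^2$, with the Euclidean metric, the answer is
\begin{equation}
\label{eq:gauss}
\Phi\left(\Phi^{-1}(a)+r/\sigma\right),
\end{equation}
by the theorem of Borell~\cite{borell} and Sudakov and
Tsirelson~\cite{st}. For fair coins, Harper~\cite{harper} proved that
Hamming balls are extremal; see~\cite{bl} for biased coins. Alon,
Boppana and Spencer~\cite{abs} treated powers of an arbitrary finite
metric space by means of the quantity
\begin{equation}
\label{eq:spread}
\sigma^2=\sup\{\Var f(X): f \text{ is 1-Lipschitz}\}.
\end{equation}
We call $\sigma$ the {\bf spread} of $X$. They showed that
$1-\Iso(\frac12,r)=\exp(-(1+o(1))r^2/2\sigma^2)$ for
$\sqrt n\ll r\ll n$, and they also found the exponent for $r$ of order
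$n$; see~\cite{yu} for later work on that range. For Gibbs measures
under a strong mixing condition, functional inequalities of Gaussian
isoperimetric type are known without sharp constants~\cite{zeg}.

We show here that (\ref{eq:gauss}) is the asymptotic answer for hidden
Markov processes. If the underlying chain has bounded mixing time and
$\sigma^2$ is of order $n$, then for fixed $a\in(0,1)$
\begin{equation}
\label{eq:main}
\Iso(a,r)=\Phi\left(\Phi^{-1}(a)+(1+o(1))\frac r\sigma\right)
\qquad\text{as } r\to\infty,\quad r/n\to0.
\end{equation}
Neither condition on $r$ can be dropped. Thus a single number governs
the growth of sets at every scale between a few letters and a positive
fraction of all letters. If every letter is possible in every context,
with probability bounded below, we also obtain the sharp constant in
the vertex isoperimetric inequality, the case $r=1$. As far as we
know, these results are new even for ordinary Markov chains.

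The main difficulty is at small $r$. One can replace the process by
independent blocks at the cost of a few letters per cut, but this cost
is prohibitive when $r$ is bounded. We use instead an induction in the
spirit of Bobkov~\cite{bobkov}; see also the martingale form of his
argument in~\cite{bm}. With dependence, an inductive step involves all
the later ones. What makes it possible to close the induction is that,
at a last failure of the inequality, the inequality must be nearly an
equality in the steps that follow. This forces the regularity that the
step requires.

\section{Bounding $\rho(A_r)$ for hidden Markov processes}

\subsection{Definition of the process}
\label{sec:def}

Let $\hat\X$ and $\X$ be countable sets of hidden and observed states.
An initial law $p_0$, transition kernels $p_i$ and emission kernels
$q_i$ determine the joint law
\[
\pr{\hat X=\hat x,\,X=x}
=p_0(\hat x_1)\prod_{i=1}^{n-1}p_i(\hat x_{i+1}\gn\hat x_i)
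\prod_{i=1}^nq_i(x_i\gn\hat x_i).
\]
We call $X$ a {\bf hidden Markov process} and $\hat X$ its {\bf
underlying chain}. As above, $\rho$ is the law of $X$ and $\sigma$ is
its spread.

The contraction coefficient of a kernel is the supremum of the total
variation distances between its rows. We say that the underlying chain
has {\bf mixing time at most $\tau$}, for an integer $\tau\ge1$, if
every composition of $\tau$ consecutive transition kernels has
coefficient at most $\frac12$. Under the hypothesis of (\ref{eq:kont})
one can take $\tau=\lceil1/(1-\theta)\rceil$. A finite, irreducible,
aperiodic, homogeneous chain also has such a $\tau$, independent of
$n$.

We call the process {\bf $c$-positive}, for $c>0$, if $|\X|\ge2$ and
\begin{equation}
\label{eq:pos}
\pr{X_i=x\gn\hat X_{i-1},\hat X_{i+1}}\ge c
\qquad\text{for all } x\in\X,\ 1\le i\le n,
\end{equation}
where $\hat X_0$ and $\hat X_{n+1}$ are omitted. This holds if all
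emission probabilities are at least $c$. It also holds for a directly
observed chain whose initial and transition probabilities are at least
$\sqrt c$.

\subsection{Statement of results}

\begin{thm}
\label{thm:main}
For every $\tau$ and every $\eps\in(0,\frac12)$ there is a constant
$K$ with the following property. Let $(X_i)_{1\le i\le n}$ be a hidden
Markov process whose underlying chain has mixing time at most $\tau$.
Suppose that $\sigma^2\ge\eps n$, and let $a\in[\eps,1-\eps]$.
\begin{itemize}
\item[(i)] Every $A\subset\X^n$ with $\rho(A)\ge a$ satisfies
\[
\rho(A_r)\ge\Phi\left(\Phi^{-1}(a)+(1-\eps)\frac r\sigma\right)
\qquad\text{for all } K\le r\le n/K.
\]
\item[(ii)] Some $A\subset\X^n$ with $\rho(A)\ge a$ satisfies
\[
\rho(A_r)\le\Phi\left(\Phi^{-1}(a)+(1+\eps)\frac r\sigma\right)
\qquad\text{for all } K\le r\le n/K.
\]
One can take for $A$ a sublevel set of a sum of 1-Lipschitz functions
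of disjoint blocks of at most $K$ consecutive letters.
\end{itemize}
\end{thm}

Let $\partial A=A_1\setminus A$ be the vertex boundary of $A$. Let
$\varphi=\Phi'$, and let $I=\varphi\circ\Phi^{-1}$ be the Gaussian
isoperimetric function, with $I(0)=I(1)=0$.

\begin{thm}
\label{thm:vertex}
For every $\tau$ and all $c,\eps>0$ there is a constant $K$ with the
following property. Let $X$ be a $c$-positive hidden Markov process of
length $n\ge K$ whose underlying chain has mixing time at most $\tau$.
Then
\[
\rho(\partial A)\ge\frac{I(\rho(A))-\eps}{\sigma}
\qquad\text{for every } A\subset\X^n.
\]
For every $a\in(0,1)$ there is a set $A$ with
$|\rho(A)-a|\le K/\sqrt n$ and
$\rho(\partial A)\le(I(a)+\eps)/\sigma$.
\end{thm}

The third result concerns the value of $\sigma$.

\begin{thm}
\label{thm:spread}
Let $X$ be a hidden Markov process whose underlying chain has mixing
time at most $\tau$.
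\begin{itemize}
\item[(i)] If $X'$ is an independent copy of $X$, then
$\frac14\E\,d(X,X')\le\sigma^2\le9\tau^2n$.
\item[(ii)] Suppose that the kernels do not depend on time and $p_0$ is
invariant. Write $\sigma(n)$ for the spread of $n$ consecutive letters.
Then $\sigma_\infty=\lim\sigma(n)/\sqrt n$ exists, and
$|\sigma_\infty-\sigma(\ell)/\sqrt\ell|\le5\tau/\sqrt\ell$ for all
$\ell\ge1$.
\item[(iii)] If $\hat\X=\X=\{0,1\}$, then $\sigma^2=\Var d(X,x^*)$ for
some word $x^*$. Under the hypotheses of Theorems~\ref{thm:main}
and~\ref{thm:vertex}, the nearly extremal sets in those theorems can be
taken to be Hamming balls about $x^*$.
\end{itemize}
\end{thm}

\begin{rem}
By part (i), $\sigma^2$ is of order $n$ as soon as two independent
samples differ, on average, in a fixed fraction of their letters. In
particular, (\ref{eq:main}) holds with $\sigma=\sigma_\infty\sqrt n$
for every nonconstant stationary hidden Markov process as in part
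(ii), for instance over a finite, irreducible, aperiodic chain.
\end{rem}

\subsection{Notational conventions}
\label{sec:not}

``Lipschitz'' means 1-Lipschitz unless another constant is named, and
$\sd$ denotes standard deviation. We write $X_i^j$ for
$(X_i,\ldots,X_j)$ and $X_B$ for $(X_i)_{i\in B}$.

The pairs $Z_i=(\hat X_i,X_i)$ form a Markov chain. We extend it by a
constant dummy state at time $0$ and at all times after $n$.
Conditioning on $Z_t=z$ means running the kernels from $z$. Contraction
coefficients are submultiplicative, by the contraction
lemma~\cite[Lemma 2.3]{kont}. Hence the laws of $Z_{t+m}$ given two
different values of $Z_t$ are at total variation distance at most
\begin{equation}
\label{eq:mix}
2^{-\lfloor m/\tau\rfloor}.
\end{equation}

Couple two copies of the chain maximally at the times
$t+\tau,t+2\tau,\ldots$, and let them move together once they meet at
one of these times. The number $T$ of disagreements after time $t$
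satisfies $\pr{T>m\tau}\le2^{-m}$, so $\E T\le2\tau$ and
$\E T^2\le6\tau^2$. This gives the following fact.
\begin{itemize}
\item[$(*)$] If $f$ is a Lipschitz function of $X_{t+1}^n$, then a
change in the law of $Z_t$ changes $\E f$ by at most $2\tau$ and
$\sd f$ by at most $3\tau$.
\end{itemize}

Given a block length $\ell$, let $B_j=\{(j-1)\ell+1,\ldots,j\ell\}$ and
$k=\lceil n/\ell\rceil$. Let $\G_j$ be the $\sigma$-algebra generated
by $Z_0^{j\ell}$, let $\sigma_j$ be the spread of $X_{B_j}$, and put
\[
\bar\sigma^2=\sum_{j=1}^k(\sigma_j+5\tau)^2 .
\]
A {\bf block sum} is a function $F=\sum_{j=1}^kf_j$ in which $f_j$ is a
Lipschitz function of $X_{B_j}$ with mean zero. It is Lipschitz, and
$|f_j|\le\ell$.

\subsection{Proof of main results}

There are four lemmas. The first says that the squared spread is
nearly additive over long blocks. The next two contain the
isoperimetric argument. The last is a normal approximation for block
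sums, which supplies the nearly extremal sets.

\begin{lem}
\label{lem:block}
For Lipschitz $f$, the differences $D_j=\E[f\gn\G_j]-\E[f\gn\G_{j-1}]$
satisfy
\begin{equation}
\label{eq:Dj}
|D_j|\le\ell+2\tau,\qquad
\E[D_j^2\gn\G_{j-1}]\le(\sigma_j+5\tau)^2 .
\end{equation}
There is a block sum $F$ with
\begin{equation}
\label{eq:add}
\bar\sigma-10\tau\sqrt k\le\sd F\le\sigma\le\bar\sigma .
\end{equation}
Moreover, $\sigma\le3\tau\sqrt n$ and $\sigma_j\le3\tau\sqrt\ell$.
\end{lem}

\begin{proof}
Condition on $\G_{j-1}$. Then $\E[f\gn\G_j]=\psi(X_{B_j},Z_{j\ell})$,
where $\psi(x,z)$ is the mean of $f$ when the block is set to $x$ and
the later letters are generated from $z$. The function $\psi$ is
Lipschitz in $x$, and by $(*)$ it varies by at most $2\tau$ with $z$.
This bounds $|D_j|$. For a fixed state $z_0$, the conditional standard
deviation of $\psi(X_{B_j},z_0)$ is at most $\sigma_j+3\tau$, again by
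$(*)$. This proves (\ref{eq:Dj}), and hence $\sigma\le\bar\sigma$.
The case $\ell=1$ gives $\sigma\le3\tau\sqrt n$, and we may apply this
bound to the process $X_{B_j}$.

Now choose $f_j$ with $\sd f_j\ge\sigma_j-1$, and let
$R_j=\E[\sum_{i>j}f_i\gn\G_j]$. By $(*)$, $|R_j|\le2\tau$. The $j$th
martingale difference of $F$ is $f_j+R_j-R_{j-1}$, whose $L^2$ norm is
at least $\sigma_j-5\tau$. The triangle inequality in $\mathbb{R}^k$
gives (\ref{eq:add}).
\end{proof}

For the next two lemmas, take $\ell\ge208$ so large that
$g=\lfloor\ell^{1/4}\rfloor$ satisfies
$2^{-\lfloor g/\tau\rfloor}\le1/\ell$. We consider a function
$h:\X^n\to[0,1]$ together with a bound $w$ on its local slope. The pair
is of one of two kinds.
\begin{itemize}
\item[(A)] Let $f$ be Lipschitz, $t\in\mathbb{R}$ and $R>4\ell$. Let
$h$ equal $1$ where $f\le t+2\ell$, equal $0$ where $f\ge t+R-2\ell$,
and be affine in $f$ in between. Let
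$w=(R-4\ell)^{-1}\ind_{\{t<f\le t+R\}}$. Then
\[
|h(x)-h(x')|\le d(x,x')\,w(x)\qquad\text{if } d(x,x')\le2\ell.
\]
In this case put $K_0=1$.
\item[(B)] Let the process be $c$-positive, $h=\ind_A$ and
$w=\ind_{\partial A}$. Then
\[
h(x)-h(x')\le w(x')\qquad\text{if } d(x,x')=1.
\]
In this case put $K_0=c^{-2\ell}$.
\end{itemize}
In both cases set
\[
M_j=\E[h\gn\G_j],\qquad N_j=\E[w\gn\G_j],\qquad
\Delta_j=M_j-M_{j-1}.
\]
The following lemma says that $\Delta_i$ is close to a $y$-Lipschitz
function of one block, unless $N_{i+1}$ exceeds $y$ or $\Delta_{i+1}$
is large.

\begin{lem}
\label{lem:incr}
For every $i\ge1$ and $y\ge0$ we can write $\Delta_i=\alpha+\beta$,
where
\[
|\alpha|\le\ell y,\qquad
\E[\alpha^2\gn\G_{i-1}]\le(\sigma_i+3\tau)^2y^2
\]
and
\[
\E[\beta^2\gn\G_{i-1}]\le3\sqrt\ell\,y^2
+\frac{12}\ell\,\E[\Delta_{i+1}^2\gn\G_{i-1}]
+48\ell^2K_0\,\E\big[\min\{1,(N_{i+1}-y)_+\}^2\,\big|\,\G_{i-1}\big].
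\]
\end{lem}

\begin{proof}
We work conditionally on $\G_{i-1}$. Put $m=(i+1)\ell$, and let $W$ be
the set of times $j\le n$ with $(i-1)\ell<j<m$. For a word $x$ of
length $m$, let $M(x,z)$ and $N(x,z)$ be the means of $h$ and $w$ when
$x$ is continued from the state $Z_m=z$. Thus $M_{i+1}=M(X_1^m,Z_m)$
and $N_{i+1}=N(X_1^m,Z_m)$.

In case (A) put $\bar N=N_{i+1}$. In case (B) let $\bar N$ be the
maximum of $N(x,Z_m)$ over the words $x$ that agree with $X_1^m$ off
$W$. In both cases, every word $x$ that agrees with $X_1^m$ off $W$
satisfies
\begin{equation}
\label{eq:slope}
|M_{i+1}-M(x,Z_m)|\le d(X_1^m,x)\,\bar N .
\end{equation}
This is immediate in case (A), and follows in case (B) by changing one
letter at a time.

In case (B), the law of $X_j$ given all $Z_{j'}$ with $j'\ne j$ is the
one in (\ref{eq:pos}). Hence each word on $W$ has probability at least
$c^{2\ell}$ given $\G_{i-1}$ and $Z_m$. These data determine $\bar N$,
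and so $N_{i+1}=\bar N$ with conditional probability at least
$c^{2\ell}$. In both cases, therefore,
$U=\min\{1,(\bar N-y)_+\}$ satisfies
\begin{equation}
\label{eq:U}
\E U^2\le K_0\,\E\min\{1,(N_{i+1}-y)_+\}^2 .
\end{equation}

Let $b,b'$ be two possible values of $Z_{B_i}$. Write $d(b,b')$ for the
distance between their observed words and $\E_b$ for expectation given
$b$. By (\ref{eq:mix}), we can couple continuations of $b$ and $b'$ so
that they agree from time $i\ell+g$ onward on an event $H$ of
probability at least $1-1/\ell$. Mark the second continuation with
primes. On $H$, (\ref{eq:slope}) and $0\le M\le1$ give
\[
|M_{i+1}-M_{i+1}'|\le\min\{1,(d(b,b')+g)\bar N\}
\le y\,(d(b,b')+g)+2\ell U .
\]
Since $\E_b\Delta_{i+1}=0$, under the coupling we have
\[
|\E[\Delta_{i+1}\ind_H]|=|\E[\Delta_{i+1}\ind_{H^c}]|
\le\left(\E_b\Delta_{i+1}^2/\ell\right)^{1/2},
\]
and likewise for $b'$. Integrate the identity
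$M_i(b)-M_i(b')=M_{i+1}-M'_{i+1}-\Delta_{i+1}+\Delta'_{i+1}$
over $H$ and divide by $\mathbb{P}(H)\ge\frac12$. The result is
\[
|M_i(b)-M_i(b')|\le y\,d(b,b')+e(b)+e(b'),
\]
where
\[
e(b)=yg+4\ell\,\E_bU+2\left(\E_b\Delta_{i+1}^2/\ell\right)^{1/2}.
\]

It follows that the $y$-Lipschitz function
$\Psi(x)=\inf_{b'}\{M_i(b')+e(b')+y\,d(x,b')\}$ satisfies
$|M_i-\Psi(X_{B_i})|\le e(Z_{B_i})$. Let
$\alpha=\Psi(X_{B_i})-\E\Psi(X_{B_i})$ and $\beta=\Delta_i-\alpha$. The
bounds on $\alpha$ follow from the Lipschitz property and $(*)$.
Finally,
\[
\E\beta^2\le\E\,e(Z_{B_i})^2
\le3y^2g^2+48\ell^2\,\E U^2+\frac{12}\ell\,\E\Delta_{i+1}^2,
\]
and we apply (\ref{eq:U}).
\end{proof}

\begin{lem}
\label{lem:local}
Given $\tau$ and $\eps,\delta>0$, there are $R$ and $n_0$ such that the
following holds when the mixing time is at most $\tau$, $n\ge n_0$ and
$\sigma^2\ge\eps n$. For every Lipschitz $f$ and every $t$,
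\begin{equation}
\label{eq:local}
\pr{t<f(X)\le t+R}\ge\frac R\sigma\Big(I(\pr{f(X)\le t})-\delta\Big).
\end{equation}
If the process is also $c$-positive, and $n_0$ is allowed to depend on
$c$, then $\rho(\partial A)\ge(I(\rho(A))-\delta)/\sigma$ for every
$A$.
\end{lem}

\begin{proof}
As in~\cite{bobkov}, the relevant property of $I$ is the identity
$II''=-1$. To remove the singularities at the endpoints, put
\[
J(p)=\frac{I(\kappa+(1-2\kappa)p)-I(\kappa)}{1-2\kappa},
\]
with $\kappa\in(0,\frac14)$ so small that $|J-I|\le\delta/4$. Then $J$
is smooth on $[0,1]$, and
\[
0\le J\le1,\qquad J(0)=J(1)=0,\qquad JJ''\ge-1.
\]
In this proof $C$ denotes constants that depend only on $\tau$ and $J$.
Let $C_1$ be the constant of this kind that appears in
(\ref{eq:taylor}) below, and define
\[
\omega_i=(\sigma_i+5\tau)^2+C_1\ell^{3/4},\qquad
\Sigma_j^2=K_*+\sum_{j<i\le k}\omega_i .
\]
Here $K_*$ is large in terms of $\tau,J,\ell,R$ and $K_0$. The
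$\omega_i$ are bounded in terms of $\tau,J,\ell$, so we may require
\begin{equation}
\label{eq:Kstar}
K_*\ge\max\{R^2,\ \ell^6,\ \ell\omega_i,\ \omega_i^2\}
\qquad\text{for all } i\le k.
\end{equation}
One more requirement is made in Step 1. We claim that, for a pair of
either kind,
\begin{equation}
\label{eq:claim}
N_j\ge J(M_j)/\Sigma_j\qquad\text{almost surely, for all } j\ge0.
\end{equation}

For $j\ge k$ we have $M_j=h$ and $N_j=w$. Here the claim holds because
$J(h)=0$ unless $0<h<1$, and in that event $w\ge1/R$. Suppose that the
claim holds for all indices greater than some $j<k$, but fails on an
atom of $\G_j$. In Steps 1--3 all expectations are conditional on this
atom. Let $p$ be the value of $M_j$ there; necessarily $J(p)>0$. For
$i>j$ put
\[
v_i=\E\Delta_i^2,\qquad V_i=\E(M_i-p)^2=\sum_{j<m\le i}v_m,\qquad
y_i=J(p)/\Sigma_i,
\]
and let $y=y_{j+1}$. By (\ref{eq:Kstar}),
\begin{equation}
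\label{eq:yi}
y_{i+1}^2\le(1+1/\ell)^{i-j}y^2,\qquad y\le\ell^{-3}.
\end{equation}

\emph{Step 1: the later inequalities are nearly equalities.}
For $i>j$, the excess $\xi_i=N_i-J(M_i)/\Sigma_i$ is nonnegative by the
inductive hypothesis. On the other hand,
$\E N_i=N_j<J(p)/\Sigma_j\le J(p)/\Sigma_i$. Since $\E M_i=p$, Taylor's
formula gives
\[
\E\xi_i\le\frac{J(p)-\E J(M_i)}{\Sigma_i}\le\frac{CV_i}{\Sigma_i}.
\]
Also $(N_i-y_i)_+\le\xi_i+C|M_i-p|/\Sigma_i$. Using
$\min\{1,\xi_i\}^2\le\xi_i$, we obtain
\[
\E\min\{1,(N_i-y_i)_+\}^2\le CV_i/\sqrt{K_*}.
\]
Take $K_*$ so large that $48\ell^2K_0C/\sqrt{K_*}\le1/\ell$ for this
$C$. Apply Lemma~\ref{lem:incr} to $\Delta_i$ with $y_{i+1}$ in place
of $y$. It gives $\Delta_i=\alpha_i+\beta_i$, with
\begin{equation}
\label{eq:ab}
|\alpha_i|\le\ell y_{i+1},\qquad
\E\alpha_i^2\le(\sigma_i+3\tau)^2y_{i+1}^2,\qquad
\E\beta_i^2\le3\sqrt\ell\,y_{i+1}^2+\frac{13}\ell V_{i+1}.
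\end{equation}

\emph{Step 2: a rough bound on the increments.}
Since $\sigma_i\le3\tau\sqrt\ell$, (\ref{eq:ab}) implies
\[
v_i\le C\ell\,y_{i+1}^2+\frac{26}\ell V_{i+1}.
\]
Multiply by $2^{j-i}$ and sum over $i>j$. The sum
$Q=\sum_{i>j}2^{j-i}v_i$ is finite, and
$\sum_{i>j}2^{j-i}V_{i+1}\le4Q$. With (\ref{eq:yi}) we get
$Q\le C\ell y^2+104\,Q/\ell$. As $\ell\ge208$, it follows that
\begin{equation}
\label{eq:rough}
V_{j+2}\le4Q\le C\ell y^2 .
\end{equation}

\emph{Step 3: the sharp bound on the first increment.}
Take $i=j+1$ in (\ref{eq:ab}), and drop the subscript from
$\Delta,\alpha,\beta$. By (\ref{eq:yi}) and (\ref{eq:rough}),
$\E\beta^2\le C\sqrt\ell\,y^2$. The triangle inequality in $L^2$ now
gives
\[
\E\Delta^2\le\left((\sigma_{j+1}+3\tau)^2+C\ell^{3/4}\right)y^2 .
\]
Since $|\Delta|\le1$, we have $|\Delta|^3\le8|\alpha|^3+4\beta^2$.
Together with $\ell^3y\le1$, this yields
$\E|\Delta|^3\le C\sqrt\ell\,y^2$. Expand $J$ to second order about
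$p$, and use $J''(p)\ge-1/J(p)$ and $J(p)\le1$:
\begin{equation}
\label{eq:taylor}
\E J(M_{j+1})\ge
J(p)-\frac{y^2}{2J(p)}
\left((\sigma_{j+1}+3\tau)^2+C_1\ell^{3/4}\right).
\end{equation}
The $\omega_i$ entered these estimates only through the requirement
that $K_*$ be large, so $C_1$ does depend only on $\tau$ and $J$.

The bracket in (\ref{eq:taylor}) is at most $\omega_{j+1}-1$. We have
$(1+x)^{-1/2}\le1-x/2+x^2/2$ for $x\ge0$, and
$\Sigma_{j+1}^2\ge\omega_{j+1}^2$. Therefore
\[
\E J(M_{j+1})\ge
J(p)\left(1-\frac{\omega_{j+1}-1}{2\Sigma_{j+1}^2}\right)
\ge J(p)\left(1+\frac{\omega_{j+1}}{\Sigma_{j+1}^2}\right)^{-1/2}
=J(p)\,\frac{\Sigma_{j+1}}{\Sigma_j}.
\]
So $N_j=\E N_{j+1}\ge\E J(M_{j+1})/\Sigma_{j+1}\ge J(p)/\Sigma_j$. This
contradicts the choice of the atom and proves (\ref{eq:claim}).

\emph{Step 4: the choice of parameters.}
At $j=0$ the claim reads $\E w\ge J(\E h)/\Sigma_0$, where
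\[
\Sigma_0^2=K_*+\bar\sigma^2+C_1\ell^{3/4}k .
\]
Recall that $\bar\sigma\le\sigma+10\tau\sqrt k$ and
$\sigma^2\ge\eps n$, and that $k\le2n/\ell$ for $n\ge\ell$. We may
thus choose first $\ell$, then $R$, then $K_*$ and finally $n_0$ so
that $4\ell/R\le\delta/4$ and $\Sigma_0\le(1+\delta/4)\sigma$. For a
pair of kind (B), this proves the last assertion of the lemma. For a
pair of kind (A), it gives
\[
\pr{t<f\le t+R}\ge\frac R\sigma\left(I(\E h)-\tfrac34\delta\right).
\]
If the left side exceeds $R/\sigma$, then (\ref{eq:local}) is trivial.
Otherwise $\E h$ is within $R/\sigma$ of $\pr{f\le t}$, and
(\ref{eq:local}) follows for large $n$ from the uniform continuity of
$I$.
\end{proof}

The last lemma uses Nagaev's perturbation method~\cite{nagaev};
see~\cite{dh} for inhomogeneous chains. We include the short proof
because no ellipticity is assumed here.

\begin{lem}
\label{lem:normal}
Let $\ell\ge4\tau$, and let $F$ be a block sum with
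$s^2=\Var F\ge\eps n/4$. There are $\zeta_1>0$ and $K_1$, depending
only on $\ell$ and $\eps$, such that
$\Lambda(\zeta)=\log\E e^{\zeta F}$ is analytic and satisfies
$|\Lambda'''(\zeta)|\le K_1s^2$ for complex $|\zeta|\le\zeta_1$, and
\begin{equation}
\label{eq:be}
\sup_x|\pr{F\le x}-\Phi(x/s)|\le K_1/s .
\end{equation}
\end{lem}

\begin{proof}
Let $|\zeta|\le1/(30\ell)$ and
$\psi_j(z)=\E[\exp(\zeta\sum_{i>j}f_i)\gn Z_{j\ell}=z]$. Fix a state at
each time $j\ell$, and let $c_j$ be the value of $\psi_j$ there. We
show by backward induction that $c_j\ne0$ and
$|\psi_j/c_j-1|\le\frac14$. This is clear for $\psi_k=1$.

Assume it for $j$. Then $\psi_{j-1}(z)/c_j$ differs from
$\E[\psi_j(Z_{j\ell})/c_j\gn Z_{(j-1)\ell}=z]$ by at most
$\frac54(e^{1/30}-1)\le\frac1{20}$. The latter quantity is within
$\frac14$ of $1$, and by (\ref{eq:mix}) it varies by at most
$\frac1{32}$ with $z$. Hence
\[
|c_{j-1}/c_j-1|\le0.3,\qquad
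|\psi_{j-1}/c_{j-1}-1|\le\frac{1/32+1/10}{0.7}\le\frac14 .
\]

Thus $\Lambda=\sum_{j=1}^k\log(c_{j-1}/c_j)$ is analytic and bounded by
$k\le4s^2/\eps$. Cauchy's estimate gives the bound on $\Lambda'''$ in a
smaller disc. After decreasing $\zeta_1$, we get
\[
\left|\E e^{itF}-e^{-s^2t^2/2}\right|\le K_1s^2|t|^3e^{-s^2t^2/4}
\qquad\text{for real } |t|\le\zeta_1 .
\]
By Esseen's smoothing inequality~\cite[XVI.3]{feller}, the left side of
(\ref{eq:be}) is at most an absolute constant times
\[
\int_{-\zeta_1}^{\zeta_1}K_1s^2t^2e^{-s^2t^2/4}\,dt+\frac1{\zeta_1s}.
\]
This gives (\ref{eq:be}) with a larger $K_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The range of $r$ is empty unless $n\ge K^2$, so we may assume that $n$
is large. Let $u=\Phi^{-1}(a)$ and $u_0=\Phi^{-1}(1-\eps)$, so that
$|u|\le u_0$. Fix $\delta>0$ small in terms of $\eps$. Then fix $L$
large in terms of $\eps$ and $\delta$, and in particular so large that
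for $x\ge L$
\begin{equation}
\label{eq:tails}
1-\Phi(u+(1-\eps)x)\ge e^{-(1-\eps)x^2/2},\qquad
1-\Phi(u+(1+\eps)x)\le\tfrac12e^{-(1+\eps)x^2/2}.
\end{equation}
By (\ref{eq:add}), we can choose $\ell\ge4\tau$, depending only on
$\tau,\eps,\delta$, and a block sum $F$ such that
\[
(1-\delta)\sigma\le s=\sd F\le\sigma\le\bar\sigma\le(1+\delta)\sigma .
\]

\emph{Part (i), $r\le L\sigma$.}
Let $f=d(\cdot,A)$ and $u_1=u_0+L$. Take $R$ from
Lemma~\ref{lem:local}, applied with $\eps\varphi(u_1)/4$ in place of
$\delta$. The numbers $x_m=\Phi^{-1}(\pr{f\le mR})$ are nondecreasing,
and $x_0\ge u$. If $|x_m|\le u_1$ and $n$ is large, then
(\ref{eq:local}) gives
\[
\Phi(x_{m+1})\ge\Phi(x_m)+\left(1-\frac\eps4\right)\frac R\sigma
\varphi(x_m)
\ge\Phi\left(x_m+\left(1-\frac\eps2\right)\frac R\sigma\right).
\]
Hence $x_m\ge\min\{u_1,\ u+(1-\eps/2)mR/\sigma\}$ for all $m$. For
$r\ge2R/\eps$, the assertion follows on taking $m=\lfloor r/R\rfloor$.

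\emph{Part (i), $r\ge L\sigma$.}
Since $f$ vanishes on $A$, we have $a(\E f)^2\le\sigma^2$, and so
$\E f\le\delta r$ if $L$ is large. Freedman's
inequality~\cite{freedman} bounds by $\exp(-t^2/(2v+2bt))$ the
probability that a martingale started at $0$ exceeds $t$, when its
differences are bounded by $b$ and their conditional variances sum to
at most $v$. By (\ref{eq:Dj}),
\[
1-\rho(A_r)\le
\exp\left(-\frac{(1-\delta)^2r^2}{2\bar\sigma^2+2(\ell+2\tau)r}\right).
\]
For $r\le n/K$ with $K$ large, $(\ell+2\tau)r\le\delta\sigma^2$. The
right side is then at most $\exp(-(1-\eps)r^2/2\sigma^2)$, and we
conclude by (\ref{eq:tails}).

\emph{Part (ii), $r\le L\sigma$.}
Let $u_2=u_0+1+2L$ and $K_2=K_1/\varphi(u_2+1)$. For large $n$ we have
$K_2\le s$, and (\ref{eq:be}) implies
\[
\Phi\left(\frac{x-K_2}s\right)\le\pr{F\le x}
\le\Phi\left(\frac{x+K_2}s\right)\qquad\text{for } |x|\le u_2s .
\]
Take $A=\{F\le su+K_2\}$. Then $\rho(A)\ge a$, and
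$A_r\subset\{F\le su+K_2+r\}$ because $F$ is Lipschitz. Thus
$\rho(A_r)\le\Phi(u+(r+2K_2)/s)$, which suffices when $r\ge K$ and $K$
is large.

\emph{Part (ii), $r\ge L\sigma$.}
For the same set $A$ we now have $A_r\subset\{F\le(1+\delta)r\}$. Tilt
the law by $e^{\lambda F}$, where $\lambda=(1+3\delta)r/s^2$. If
$r\le n/K$ with $K$ large, Lemma~\ref{lem:normal} gives
$|\Lambda''-s^2|\le\delta s^2/2$ on $[0,\lambda]$. The tilted mean of
$F$ is therefore within $\delta r$ of $(1+3\delta)r$, and the tilted
variance is at most $2s^2$. If $L\ge2/\delta$, Chebyshev's inequality
shows that $(1+\delta)r<F<(1+5\delta)r$ with tilted probability at
least $\frac12$. Since $\Lambda(\lambda)\ge(1-\delta)\lambda^2s^2/2$,
\[
1-\rho(A_r)\ge\tfrac12e^{\Lambda(\lambda)-\lambda(1+5\delta)r}
\ge\tfrac12\exp\left(-(1+\eps)\frac{r^2}{2\sigma^2}\right)
\]
for small $\delta$. Again we conclude by (\ref{eq:tails}).
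\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
Positivity gives $\pr{X_i\ne X_i'}\ge c$ for an independent copy $X'$.
So $\sigma^2\ge cn/4$ by Theorem~\ref{thm:spread}(i), which is proved
independently below. The lower bound is now the last assertion of
Lemma~\ref{lem:local}.

For the upper bound, take a block sum $F$ with
$s=\sd F\ge(1-\delta)\sigma$ as above. Let $x=s\Phi^{-1}(a)$ and let
$m$ be a positive integer. By (\ref{eq:be}),
\[
\pr{x<F\le x+m}\le\frac ms\left(I(a)+\frac ms\right)+\frac{2K_1}s .
\]
For some $x'\in\{x,x+1,\ldots,x+m-1\}$, the event $\{x'<F\le x'+1\}$
has at most a fraction $1/m$ of this probability. That event contains
the boundary of $A=\{F\le x'\}$. Hence
\[
\rho(\partial A)\le\frac{I(a)+m/s+2K_1/m}{(1-\delta)\sigma},\qquad
|\rho(A)-a|\le\frac{m+K_1}s .
\]
It remains to take $\delta$ small, then $m$ large, and then $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
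(i) The upper bound is in Lemma~\ref{lem:block}. For the lower bound,
choose independent fair bits $\chi_i(x)$, one for each $i\le n$ and
$x\in\X$. The function $f(x)=\sum_i\chi_i(x_i)$ is Lipschitz, and
$(f(x)-f(x'))^2$ has mean $d(x,x')/2$ over the choice of bits. So
$\Var f(X)=\frac12\E(f(X)-f(X'))^2$ has mean $\frac14\E\,d(X,X')$.

(ii) Here $\sigma_j=\sigma(\ell)$ for every complete block, so
$\bar\sigma/\sqrt n\to(\sigma(\ell)+5\tau)/\sqrt\ell$. By
(\ref{eq:add}), every limit point of $\sigma(n)/\sqrt n$ lies within
$5\tau/\sqrt\ell$ of $\sigma(\ell)/\sqrt\ell$. As $\ell$ is arbitrary,
there is only one limit point.

(iii) Relabel the hidden states, one time after another, so that
$p_i(1\gn1)\ge p_i(1\gn0)$ for all $i$. Then relabel the observed
states so that $q_i(1\gn1)\ge q_i(1\gn0)$. The second relabeling is an
isometry of $\X^n$; let $x^*$ be the word that becomes all zeros, so
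that $d(X,x^*)$ becomes $S=\sum_iX_i$.

Each factor in the joint law of $(\hat X,X)$ is now log-supermodular.
So is their product, and it remains so after conditioning on
$X_1^{i-1}=y$. Suppose that both values of $X_i$ are possible after
$y$. By the FKG inequality~\cite{fkg}, the law of $X$ given $y$ and
$X_i=1$ stochastically dominates its law given $y$ and $X_i=0$. Under a
monotone coupling, the Hamming distance equals the difference in $S$.
Every Lipschitz $f$ therefore satisfies
\[
\big|\E[f\gn y,X_i=1]-\E[f\gn y,X_i=0]\big|
\le\E[S\gn y,X_i=1]-\E[S\gn y,X_i=0].
\]
In the filtration generated by $X$, the martingale differences of $f$
are thus dominated in absolute value by those of $S$. Hence
$\Var f\le\Var S$. The two preceding proofs may now use the block sum
$F=S-\E S$, whose sublevel sets are balls about $x^*$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

In~\cite{kont} the observed process is found to obey the same
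concentration bound as its underlying chain. Theorem~\ref{thm:main}
lets us compare their actual concentration functions, since it is
enough to compare their spreads. If each $X_i$ is a deterministic
function of $\hat X_i$, the spread of $X$ is at most that of $\hat X$.
With random emissions, either order can occur.

To see this, take a stationary binary process with contraction
coefficient $\theta<1$. Let $\hat\pi=\pr{\hat X_1=1}$,
$\pi=\pr{X_1=1}$ and $\gamma=q(1\gn1)-q(1\gn0)$. Summing covariances in
Theorem~\ref{thm:spread}(iii) gives
\[
\sigma_\infty^2
=\pi(1-\pi)+2\gamma^2\hat\pi(1-\hat\pi)\frac\theta{1-\theta}.
\]
Let $\theta=0.9$, and let each hidden bit be flipped with probability
$\frac14$. If $\hat\pi=\frac12$, then $\sigma_\infty^2$ is $1.375$ for
the observed process and $4.75$ for the hidden one. If $\hat\pi=0.01$,
the two values are about $0.235$ and $0.188$. The corresponding
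constant in (\ref{eq:kont}) is $100$ in all four cases.

With more hidden states, Hamming balls need not be optimal. Let $X$
consist of independent triples, each uniform on $\{000,011,101,110\}$.
This is a hidden Markov process with $\tau=3$, whose hidden state is
the current triple. The four words are at mutual distance $2$, so each
triple has spread $1$ and $\sigma^2=n/3$. But the letters are pairwise
independent, so every Lipschitz sum of one-letter functions has
variance at most $n/4$. Thus the blocks in Theorem~\ref{thm:main}(ii)
cannot be replaced by single letters.

In the same example, every subset $A$ of the support has
$\rho(\partial A)=0$. Hence Theorem~\ref{thm:vertex} fails without
positivity, and Theorem~\ref{thm:main} needs a lower limit on $r$. The
upper limit is needed already for fair coins, whose large deviations
are not Gaussian. Nor can mixing be replaced by concentration. Fair
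coins conditioned on $|\sum_iX_i-n/2|>\sqrt n$ still give subgaussian
tails, on the scale $\sqrt n$, to all Lipschitz functions. Yet
$\Iso(\frac12,r)=\frac12$ for this measure whenever $r\le2\sqrt n$.

We have not treated sets whose measure tends to zero at a prescribed
rate, or processes with $\sigma^2=o(n)$. We also do not know whether
(\ref{eq:main}) follows, for $\sigma^2$ of order $n$, from geometric
decay of the coefficients $\bar\eta_{ij}$ of~\cite{kont} alone. Our
proof of Lemma~\ref{lem:incr} uses the hidden state in an essential
way: once two trajectories reach the same state, their futures have
exactly the same law.

\begin{thebibliography}{99}

\bibitem{abs}
N.~Alon, R.~Boppana and J.~Spencer.
An asymptotic isoperimetric inequality.
\emph{Geom. Funct. Anal.} 8 (1998), 411--436.

\bibitem{bm}
F.~Barthe and B.~Maurey.
Some remarks on isoperimetry of Gaussian type.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000), 419--434.

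\bibitem{bobkov}
S.~G. Bobkov.
An isoperimetric inequality on the discrete cube, and an elementary
proof of the isoperimetric inequality in Gauss space.
\emph{Ann. Probab.} 25 (1997), 206--214.

\bibitem{bl}
B.~Bollob\'as and I.~Leader.
Isoperimetric inequalities and fractional set systems.
\emph{J. Combin. Theory Ser. A} 56 (1991), 63--74.

\bibitem{borell}
C.~Borell.
The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.} 30 (1975), 207--216.

\bibitem{dg}
J.~Dedecker and S.~Gou\"ezel.
Subgaussian concentration inequalities for geometrically ergodic Markov
chains.
\emph{Electron. Commun. Probab.} 20 (2015).

\bibitem{dh}
D.~Dolgopyat and Y.~Hafouta.
A Berry--Esseen theorem and Edgeworth expansions for uniformly elliptic
inhomogeneous Markov chains.
\emph{Probab. Theory Related Fields} 186 (2023).

\bibitem{feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications},
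Vol.~II, 2nd ed. Wiley, 1971.

\bibitem{fkg}
C.~M. Fortuin, P.~W. Kasteleyn and J.~Ginibre.
Correlation inequalities on some partially ordered sets.
\emph{Comm. Math. Phys.} 22 (1971), 89--103.

\bibitem{freedman}
D.~A. Freedman.
On tail probabilities for martingales.
\emph{Ann. Probab.} 3 (1975), 100--118.

\bibitem{harper}
L.~H. Harper.
Optimal numberings and isoperimetric problems on graphs.
\emph{J. Combin. Theory} 1 (1966), 385--393.

\bibitem{kont}
L.~Kontorovich.
Measure concentration of hidden Markov processes.
arXiv:math/0608064, 2006.

\bibitem{kontram}
L.~Kontorovich and K.~Ramanan.
Concentration inequalities for dependent random variables via the
martingale method.
\emph{Ann. Probab.} 36 (2008), 2126--2158.

\bibitem{marton}
K.~Marton.
Bounding $\bar d$-distance by informational div
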